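# Channel Coding with a Constrained Random Number Generator Beyond the Entropy of Its Source

Claude

*Autonomous unpublished manuscript*

**Abstract.** Muramatsu's channel code draws its codeword from an input distribution conditioned on the values of two hash functions. Its coding theorem assumes that the total rate of these functions is below the entropy rate of that distribution. We study the code beyond this limit.

For a general channel with a finite input alphabet, a suitable hash rate lets the code reach the spectral inf-mutual information of any given input. We then consider a discrete memoryless channel with positive transition probabilities whose optimal input distribution is unique, has full support and is not uniform. The inputs are i.i.d., and the error probability is averaged over the ensemble. Within the entropy limit the code misses the optimal second-order term. Beyond it, the best logarithmic code size is
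$$nC+\sqrt{nV}\,\Phi^{-1}(\varepsilon)-\tfrac32(bn)^{1/3}+o(n^{1/3}),$$
with an explicit constant $b>0$. With maximum-likelihood decoding and a sharpened input distribution, the third term becomes $\frac12\log n+O(1)$, which is optimal among all codes. The results hold for random binning. When the input alphabet is a finite field, they also hold for random matrices, including sparse matrices of column weight $O(\log n)$.

## I. Introduction

This paper asks what a constrained random number generator does when its constraint has more bits than its source has entropy. In the channel code of [1], the encoder is given a distribution $\mu$ on $\mathcal X^n$, functions $A$ and $B$ of rates $r$ and $R$, and a vector $\boldsymbol c$. It sends a message $\boldsymbol m$ by drawing a sequence from
$$\mu(\,\cdot\mid A\boldsymbol x=\boldsymbol c,\ B\boldsymbol x=\boldsymbol m).$$
By [1, Theorem 1], the code is reliable if
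$$r>\overline H(\boldsymbol X|\boldsymbol Y),\qquad r+R<\underline H(\boldsymbol X).\tag{1}$$
The second inequality makes $(A\boldsymbol x,B\boldsymbol x)$ nearly uniform under $\mu$. It is retained in the later version [3], and the same uniformity underlies the method of output statistics of random binning [4].

Our first contribution is to show that this inequality is not necessary. The generator with a larger $r$ achieves $\underline I(\boldsymbol X;\boldsymbol Y)$ for every general input. In contrast, the rate $\underline H(\boldsymbol X)-\overline H(\boldsymbol X|\boldsymbol Y)$ given by (1) can be negative for an input that achieves the capacity.

Our second contribution is to locate the best operating point when $\mu$ is i.i.d. Product distributions are the ones for which [1] proposes its sampling algorithm. Let the channel be as in the abstract, and let $P$ be its optimal input distribution. The table gives the term that follows $nC+\sqrt{nV}\Phi^{-1}(\varepsilon)$ in the best logarithmic code size at ensemble-average error probability $\varepsilon$. The constants $a,b>0$ are defined in (6), and the cube-root terms are exact up to $o(n^{1/3})$.

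| | input $P$ | best i.i.d. input, depending on $n$ |
|---|---|---|
| decoder of [1] | $-\frac32((a+b)n)^{1/3}$ | $-\frac32(bn)^{1/3}$ |
| maximum-likelihood decoder | $-\frac32(an)^{1/3}$ | $\frac12\log n+O(1)$ |

The cube-root entries are attained when $n(r+R)$ exceeds the input entropy by $\Theta(n^{2/3})$ nats. If it does not exceed the entropy, the code of [1] already loses in the $\sqrt n$ term.

The closest earlier work is by Yassaee, Aref and Gohari [5]. They observed that an i.i.d. input adds a dispersion of its own to this construction. They avoided it by taking $\mu$ uniform on a type class, and obtained a third term $-O(\log n)$. We show that the extra dispersion disappears for an i.i.d. input once uniformity of the hash values is given up.

Several other ideas are related.

- The concentration of a random bin on tilted types is the freezing of the random energy model, which Merhav [6] applied to the decoding of random binning. We need its critical window, and we derive it from collision probabilities alone.
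- The constant $b$ comes from a decoder that searches among sequences the encoder does not use. Merhav and Böcherer [7] studied this mismatch at the level of error exponents.
- Liu and Effros [8] showed that low-density parity-check codes with a quantization map are optimal to second order. The last entry of the table is optimal to third order and needs no quantization map.
- A term of order $n^{1/3}$ also occurs, for a different reason, for the exotic channels of [9].

Section II describes the code, and Section III gives the properties of ensembles that we use. Sections IV and V state the results for general and memoryless channels. The proofs are in Section VI and the Appendix. We do not treat computational complexity or the lossy source code of [1].

## II. Formal Description of the Code

Logarithms are natural, $\|\cdot\|$ is the $\ell_1$ norm, and $u^+=\max\{u,0\}$. The standard normal distribution function and density are $\Phi$ and $\varphi$. The input alphabet $\mathcal X$ is finite.

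Let $A$ and $B$ be independent random functions on $\mathcal X^n$. Their ranges $\mathrm{Im}\mathcal A$ and $\mathrm{Im}\mathcal B$ have sizes $L=e^{nr}$ and $M=e^{nR}$. Put $K=LM$ and
$$\mathcal C_A(\boldsymbol c)=\{\boldsymbol x:A\boldsymbol x=\boldsymbol c\},\qquad \mathcal C_{AB}(\boldsymbol c,\boldsymbol m)=\{\boldsymbol x:A\boldsymbol x=\boldsymbol c,\ B\boldsymbol x=\boldsymbol m\}.$$
The vector $\boldsymbol c$ and the message $\boldsymbol m$ are independent and uniform on the two ranges. Both terminals know $(A,B,\boldsymbol c)$.

The encoder sends $\widetilde X\sim\mu(\cdot\mid\mathcal C_{AB}(\boldsymbol c,\boldsymbol m))$. It declares an error if this set has probability zero. Events that involve $\widetilde X$ are understood to exclude an encoding error. For $\mu(\boldsymbol x)>0$,
$$\Pr(\widetilde X=\boldsymbol x\mid A,B)=\frac{\mu(\boldsymbol x)}{K\mu(\mathcal C_{AB}(A\boldsymbol x,B\boldsymbol x))}\le\frac1K.\tag{2}$$
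The encoder is unchanged if $\mu$ is multiplied by a positive constant.

The *original decoder* [1] finds $\hat{\boldsymbol x}\in\mathcal C_A(\boldsymbol c)$ that maximizes $\mu_{X^n|Y^n}(\hat{\boldsymbol x}|\boldsymbol y)$ and outputs $B\hat{\boldsymbol x}$. Ties are resolved without using $B$. The *maximum-likelihood (ML) decoder* is the best decoder of the message given $(A,B,\boldsymbol c,\boldsymbol y)$.

We write $\mathrm{Err}$ for the error probability averaged over $(A,B,\boldsymbol c)$. Every upper bound on $\mathrm{Err}$ holds for some fixed triple. Our lower bounds concern the average, not the best individual triple.

## III. Hash Property

### A. Definition and Basic Properties

Put $p_A(\boldsymbol x,\boldsymbol x')=\Pr(A\boldsymbol x=A\boldsymbol x')$.

**Definition 1** ([1]). The ensemble of $A$ has the *hash property* if there are $\alpha_A\to1$ and $\beta_A\to0$ such that, for all $\boldsymbol x$,
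$$\sum_{\boldsymbol x'\ne\boldsymbol x:\ p_A(\boldsymbol x,\boldsymbol x')>\alpha_A/L}p_A(\boldsymbol x,\boldsymbol x')\le\beta_A .$$

We assume this property for both $A$ and $B$. For every function $\phi\ge0$ it gives
$$\sum_{\boldsymbol x'\ne\boldsymbol x}\phi(\boldsymbol x')p_A(\boldsymbol x,\boldsymbol x')\le\frac{\alpha_A}{L}\sum\phi+\beta_A\max\phi.\tag{3}$$
The same bound holds for the pair $(A,B)$, with $K$, $\alpha=\alpha_A\alpha_B$ and $\beta=\beta_A+\beta_B$ [1, Lemma 3]. Indeed, $p_Ap_B>\alpha/K$ forces one factor above its own threshold.

**Definition 2.** The ensembles are *regular* if the following hold.

- (R1) $\alpha_A,\alpha_B\le1+O(n^{-2})$ and $\beta_A,\beta_B=O(n^{-2})$.
- (R2) $\Pr(\mathcal T\cap\mathcal C_A(A\boldsymbol x)=\emptyset)=O(1/n)$, uniformly over $\boldsymbol x$ and over sets $\mathcal T\not\ni\boldsymbol x$ with $|\mathcal T|\ge nL$.

Condition (R2) is used only in lower bounds for the original decoder.

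The next lemma is a one-sided form of the balanced-coloring lemma [1, Lemma 5]. It does not require the hash values to be nearly uniform under $\mu$.

**Lemma 1.** Let $0\le\phi\le\mu$, $Z=\sum\phi>0$ and $0<\eta<1$. There is an event $\mathcal G$, determined by $(A,B,\boldsymbol c,\boldsymbol m)$ and excluding an encoding error, such that
$$\Pr(\mathcal G^c)\le\frac1{\eta^2}\Big[\alpha-1+(1+\beta)\frac{K\max\phi}{Z}\Big],\qquad \Pr(\mathcal G,\widetilde X=\boldsymbol x\mid A,B)\le\frac{\mu(\boldsymbol x)}{(1-\eta)Z}.$$

**Lemma 2.** Assume (R1). For every $\mu$ there is $\nu\ge0$, with $\sum\nu\le\sqrt n$ and with $\nu(\boldsymbol x)$ a function of $\mu(\boldsymbol x)$, that has the following property. For every discrete channel $W^n$ and every set $\mathcal E$,
$$\Pr\big((A,B,\widetilde X,Y^n)\in\mathcal E\big)\le\sum_{\boldsymbol x,\boldsymbol y}\nu(\boldsymbol x)W^n(\boldsymbol y|\boldsymbol x)\Pr\big((A,B,\boldsymbol x,\boldsymbol y)\in\mathcal E\big)+O(n^{-1/2}).$$

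### B. Ensembles of Matrices

Let $\mathcal X=\mathrm{GF}(q)$. The sparse ensemble of [1], [2] consists of $l\times n$ matrices with independent columns. Each column is the sum of $\tau$ independent *steps*, where $\tau$ is even. A step is a uniformly chosen vector of Hamming weight one.

**Lemma 3.** Random binning and uniformly random matrices are regular. For each $\lambda>0$ there is a constant $\tau_0$ such that the sparse ensemble is regular whenever $\lambda n\le l\le n$ and $\tau\ge\tau_0\log n$.

The theorems below prescribe $\log L$ and $\log M$ only up to bounded errors, so matrices can always meet the prescriptions.

## IV. Channel Code for General Channels

In this section the channel and its output alphabet are arbitrary. The input $\boldsymbol X$ has distributions $\mu=\mu_{X^n}$, and the original decoder is used. Put
$$I_X=-\log\mu_{X^n}(X^n),\qquad I_{X|Y}=-\log\mu_{X^n|Y^n}(X^n|Y^n).$$
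As in [1], $\underline H(\boldsymbol X)$ and $\underline I(\boldsymbol X;\boldsymbol Y)$ are the limits inferior in probability of $I_X/n$ and $(I_X-I_{X|Y})/n$. Likewise $\overline H(\boldsymbol X|\boldsymbol Y)$ is the limit superior in probability of $I_{X|Y}/n$. Define
$$H^\dagger(\boldsymbol X)=\sup\{\theta:\liminf_n\Pr(I_X>n\theta)>0\}\ \ge\ \underline H(\boldsymbol X).$$

**Theorem 1.** Let the ensembles have the hash property.

(i) If $r$ and $R$ converge to limits that satisfy $r>\overline H(\boldsymbol X|\boldsymbol Y)$ and $r+R<H^\dagger(\boldsymbol X)$, then $\mathrm{Err}\to0$.

(ii) Let $0<R<\underline I(\boldsymbol X;\boldsymbol Y)$ and $0<\varepsilon<1$. There is a sequence $r_n$, bounded away from zero and with $r_n+R<\log|\mathcal X|$ for large $n$, that does not depend on the ensembles and has the following property. If $\log L=nr_n+o(n)$ and $\log M=nR+o(n)$, then $\limsup\mathrm{Err}\le\varepsilon$.

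**Remark 1.** Take a binary symmetric channel whose noise has entropy $H_0$. Let $\mu$ be the equal mixture of the uniform distribution and the point mass at $\boldsymbol 0$. Then $\underline H(\boldsymbol X)=0$, so (1) gives no positive rate. However, $H^\dagger(\boldsymbol X)=\log2$ and $\overline H(\boldsymbol X|\boldsymbol Y)\le H_0$. By part (i), the code achieves the capacity.

## V. Channel Code for Memoryless Channels

From now on the channel is a discrete memoryless channel $W$ that satisfies the following assumption.

**(W)** All $W(y|x)$ are positive. The capacity-achieving distribution $P$ is unique, has full support and is not uniform.

Let $(X,Y)\sim P\times W$, and let $Q=PW$ be the output distribution. The capacity $C$ and the dispersion $V$ are the mean and variance of $\log[W(Y|X)/Q(Y)]$. Put
$$h(x)=-\log P(x),\qquad g(x,y)=-\log[P(x)W(y|x)],\tag{4}$$
$$\sigma^2=\mathrm{Var}\,h(X),\qquad \Gamma(f)=\mathrm{Var}\,E[f(X)|Y],\tag{5}$$
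$$a=\Gamma(h),\qquad b=\min_{\theta\in\mathbb R}E\,\mathrm{Var}\big(h(X)-\theta g(X,Y)\,\big|\,Y\big).\tag{6}$$

We record the consequences of (W). Full support gives $D(W(\cdot|x)\|Q)=C$ for every $x$. The rows of $W$ are linearly independent, since a linear relation would perturb $P$ into a second optimal input. Hence $C>0$, and $\log W$ is not the sum of a function of $x$ and a function of $y$. Since $h$ is not constant, $\sigma^2$, $a$ and $b$ are positive. Finally, $\log[W(Y|x)/Q(Y)]$ has positive variance for every $x$. Otherwise positivity of $W$ would give $W(\cdot|x)=Q$ and $C=0$.

We take $\mu=P_n^n$, the $n$-fold product of a distribution $P_n$ on $\mathcal X$. Fix $0<\varepsilon<1$ and put $z=\Phi^{-1}(\varepsilon)$. Put $\chi=1$ for the original decoder and $\chi=0$ for the ML decoder.

The first theorem describes the code within the entropy limit.

**Theorem 2.** Assume (W) and regular ensembles, and use the original decoder. Let $\log M=nC+(\ell+o(1))\sqrt n$. If $\log K\le nH(P_n)$, then for every sequence $P_n$,
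$$\liminf_n\mathrm{Err}\ \ge\ E\,\Phi\Big(\frac{\ell+\sigma|N|}{\sqrt V}\Big)\ >\ \Phi\Big(\frac{\ell}{\sqrt V}\Big),$$
where $N$ is standard normal. If in addition $P_n=P$ and $\log K=nH(P)-O(1)$, then $\mathrm{Err}$ converges to the middle expression.

Beyond the limit we have the following expansion.

**Theorem 3.** Assume (W) and regular ensembles. Let $f:\mathcal X\to\mathbb R$, $d>0$ and $\xi\in\mathbb R$. Suppose that
$$P_n\propto P\,e^{n^{-1/3}(f+o(1))},\qquad \log K=nH(P_n)+(d\sigma^2+o(1))n^{2/3},\tag{7}$$
$$\log M=nC+\sqrt{nV}z-(\xi+o(1))n^{1/3}.\tag{8}$$
Then
$$\mathrm{Err}=\varepsilon+\frac{\varphi(z)}{\sqrt V}\Big[\frac1d+\frac{\Gamma(f+dh)}2+\frac{\chi bd^2}2-\xi+o(1)\Big]n^{-1/6}.\tag{9}$$

The three losses in (9) have separate causes. The first is the excess of the codeword's empirical entropy over $\log K$. The second is the displacement of the output distribution from $Q$. The third is the mismatch of the original decoder. The next theorem shows that no other choice of parameters does better.

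**Theorem 4.** Assume (W) and regular ensembles. Consider one of the following settings:

- the original decoder with $P_n=P$, and $\rho=a+b$;
- the ML decoder with $P_n=P$, and $\rho=a$;
- the original decoder with arbitrary $P_n$, and $\rho=b$.

(i) Let $\xi>\frac32\rho^{1/3}$, and let (7) and (8) hold with $d=\rho^{-1/3}$. Take $f=0$ in the first two settings and $f=-dh$ in the third. Then $\mathrm{Err}<\varepsilon$ for all large $n$.

(ii) Let $\xi<\frac32\rho^{1/3}$ and $\log M\ge nC+\sqrt{nV}z-\xi n^{1/3}$. Then $\mathrm{Err}>\varepsilon$ for all large $n$, for every choice of $L$ and every $P_n$ allowed in the setting.

In the remaining setting the cube-root loss can be removed. We sharpen the input distribution and let the constraint bring it back to $P$.

**Theorem 5.** Assume (W) and (R1), and use the ML decoder. Let $P_n(x)\propto P(x)^2$ and $|\log K-nH(P)|\le\sqrt n$. Then
$$\mathrm{Err}\le\Phi\Big(\frac{\log M-nC-\frac12\log n}{\sqrt{nV}}\Big)+O(n^{-1/2}).$$
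In particular, $\mathrm{Err}\le\varepsilon$ is achieved with $\log M=nC+\sqrt{nV}z+\frac12\log n-O(1)$.

**Remark 2.** For a discrete memoryless channel with a unique optimal input and $V>0$, every code with average error probability at most $\varepsilon$ satisfies $\log M\le nC+\sqrt{nV}z+\frac12\log n+O(1)$ [10]. This covers stochastic encoders, whose randomness can be fixed. Thus Theorem 5 is optimal up to a constant factor in $M$.

## VI. Proofs of Theorems

We use the Berry–Esseen theorem and the standard estimates of the method of types [11]. The symbols $c_0,c_1,\dots$ denote positive constants.

### A. Proofs of Lemmas 1 and 2

For Lemma 1, let $F=K\phi(\mathcal C_{AB}(\boldsymbol c,\boldsymbol m))/Z$. Then $EF=1$. By (3) for the pair $(A,B)$,
$$EF^2=\frac K{Z^2}\sum_{\boldsymbol x,\boldsymbol x'}\phi(\boldsymbol x)\phi(\boldsymbol x')p_A(\boldsymbol x,\boldsymbol x')p_B(\boldsymbol x,\boldsymbol x')\le\alpha+(1+\beta)\frac{K\max\phi}Z .$$
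Take $\mathcal G=\{F\ge1-\eta\}$. Chebyshev's inequality gives the first bound. The second follows from (2) and $\mu\ge\phi$.

For Lemma 2, suppose first that the support of $\mu$ has at most $\sqrt nK$ elements. Take $\nu=1/K$ on the support and use (2).

Otherwise, continuity gives $t>0$ with $\sum\min\{\mu/t,1\}=\sqrt nK$. Apply Lemma 1 with $\phi=\min\{\mu,t\}$ and $\eta=1/2$. Then $Z=\sqrt nKt$ and $\Pr(\mathcal G^c)=O(n^{-1/2})$. For $n\ge4$,
$$\Pr(\mathcal G,\widetilde X=\boldsymbol x\mid A,B)\le\min\{1/K,\,2\mu(\boldsymbol x)/Z\}\le\phi(\boldsymbol x)/(Kt).$$
Take $\nu=\phi/(Kt)$. ∎

### B. Proof of Theorem 1

Let $\gamma>0$ and $p=\Pr(I_X>\log K+n\gamma)$. Apply Lemma 1 with $\eta=1/2$ and with $\phi$ the restriction of $\mu$ to this event. For each $\boldsymbol y$, at most $Le^{-n\gamma}$ sequences have $I_{X|Y}\le\log L-n\gamma$. So (3) gives
$$\mathrm{Err}\le4\Big[\alpha-1+\frac{(1+\beta)e^{-n\gamma}}p\Big]+\frac2p\Big[\Pr(I_{X|Y}>\log L-n\gamma)+\alpha_Ae^{-n\gamma}+\beta_A\Big].\tag{10}$$
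In (i), for small $\gamma$ the number $p$ stays bounded away from zero and both brackets vanish.

For (ii), take $\gamma$ with $R+6\gamma<\underline I(\boldsymbol X;\boldsymbol Y)$. Put $\theta_j=R+(3+j)\gamma$ and $p_j=\Pr(I_X>n\theta_j)$. Since $I_{X|Y}\ge0$, we have $p_0\to1$. Also $p_j\le|\mathcal X|^ne^{-n\theta_j}$, so $p_{j_0}\to0$ for some fixed $j_0$.

Hence for large $n$ there is a first $j=j(n)<j_0$ with $p_{j+1}\le\varepsilon p_j/2$. It satisfies $p_j\ge(\varepsilon/2)^{j_0}/2$, and therefore $\theta_j\le\log|\mathcal X|$ for large $n$.

Put $r_n=\theta_j-R-2\gamma\ge\gamma$. For large $n$ we have $p\ge p_j$ and
$$\Pr(I_{X|Y}>\log L-n\gamma)\le p_{j+1}+\Pr\big(I_X-I_{X|Y}<n(R+5\gamma)\big)=p_{j+1}+o(1).$$
Now (10) gives $\mathrm{Err}\le2p_{j+1}/p_j+o(1)\le\varepsilon+o(1)$. ∎

### C. Output of the Generator

In Subsections C–F we assume (W) and regular ensembles. Let $T$ be the type of the codeword, and put
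$$\Omega=nH(T)-\log K,\qquad \kappa_n=\log K-nH(P_n).$$
At most $K/n$ sequences have $\Omega<-(|\mathcal X|+1)\log(n+1)$. By (2),
$$\Pr\big(\Omega<-(|\mathcal X|+1)\log(n+1)\big)\le1/n.\tag{11}$$

Suppose that $P_n\to P$ and $\kappa_n^+=O(n^{2/3})$. Define $\widetilde P\propto P_n^{1/(1+\delta)}$ as follows. If $\kappa_n\le0$, take $\delta=0$. Otherwise choose $\delta>0$ so that $nH(\widetilde P)=\log K$. Near $\delta=0$ the derivative of $H(\widetilde P)$ in $\delta$ is $\sigma^2+o(1)$. So this choice is possible, and
$$\delta=(1+o(1))\,\kappa_n^+/(n\sigma^2).\tag{12}$$

**Lemma 4.** Under these assumptions there is an event $\mathcal G$, determined by $(A,B,\boldsymbol c,\boldsymbol m,\widetilde X)$, with $\Pr(\mathcal G^c)=O(n^{-1/2})$. On $\mathcal G$ there is no encoding error and $nD(T\|\widetilde P)=O(\log n)$. Moreover:

(a) If $\delta n^{1/3}\to d>0$, then $E[\Omega;\mathcal G]=(1/d+o(1))n^{1/3}$ and $E[\Omega^2;\mathcal G]=O(n^{2/3})$.

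(b) If $\delta n^{1/3}\to0$, then $\Pr(\mathcal G,\Omega\le un^{1/3})\to0$ for every $u$.

(c) If $\kappa_n\le0$, then $\limsup\Pr(\mathcal G,\Omega\le u\sqrt n)\le\Pr(\sigma|N|\le u)$ for every $u$. If also $\kappa_n=O(1)$, the probability converges to this bound.

*Proof.* Put
$$U(\boldsymbol x)=-\log\widetilde P^n(\boldsymbol x)-\log K=\Omega+nD(T\|\widetilde P).$$
The distribution $\mu$ is proportional to $\mu'=\widetilde P^ne^{-\delta U}=K^{-1}e^{-(1+\delta)U}$. Let $\phi$ be the restriction of $\mu'$ to $\{U>3\log n\}$, and let $Z=\sum\phi$.

We first estimate $Z$. If $\kappa_n>0$, then under $\widetilde P^n$ the variable $U$ is a centred sum with variance $n(\sigma^2+o(1))$. By the Berry–Esseen theorem, the measures
$$\sigma\sqrt{2\pi}\,n^{1/6}\,\widetilde P^n(n^{-1/3}U\in\cdot)\tag{13}$$
converge to Lebesgue measure on bounded intervals. They are also uniformly bounded on all intervals of length one. Hence $\delta n^{1/3}\to d\ge0$ implies
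$$\sigma\sqrt{2\pi}\,n^{1/6}Z\to1/d\in(0,\infty].\tag{14}$$
If $\kappa_n\le0$, then $Z=1-\Phi(k_n)+o(1)$, where $k_n=\kappa_n/(\sigma\sqrt n)\le0$. In all cases $Z\ge n^{-1/2}$ for large $n$.

Apply Lemma 1 to $\mu'$ and $\phi$ with $\eta=n^{-1/2}$. Since $K\max\phi\le n^{-3}$, its event fails with probability $O(1/n)$. At most $K/n$ sequences have $U\le-\log n$, so by (2) we may exclude them at a cost of $1/n$. On the remaining event,
$$\Pr(\mathcal G,\widetilde X=\boldsymbol x)\le(1+o(1))\,\frac{\widetilde P^n(\boldsymbol x)e^{-\delta U(\boldsymbol x)}}Z\,\mathbf 1[U(\boldsymbol x)>-\log n].\tag{15}$$

The right side is at most $2\sqrt n\,\widetilde P^n(\boldsymbol x)$. So we may also exclude the event $nD(T\|\widetilde P)>(|\mathcal X|+1)\log(n+1)$, at a cost of $O(n^{-1/2})$. This defines $\mathcal G$. On it, $\Omega=U+O(\log n)$.

In case (a), consider the image of the right side of (15) under $n^{-1/3}U$. By (13) and (14), it converges to the exponential law with mean $1/d$, and so do its total mass and moments. The left side of (15) is dominated by it and has total mass $1-o(1)$. It therefore has the same limit and limiting moments. This proves (a).

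When $\kappa_n>0$ and $d=0$, (13)–(15) give (b).

When $\kappa_n\le0$ and $u\ge0$, (15) gives
$$\Pr(\mathcal G,U\le u\sqrt n)\le1-\frac{1-\Phi(k_n+u/\sigma)}{1-\Phi(k_n)}+o(1).$$
Equality holds up to $o(1)$, because both sides of (15) have total mass $1+o(1)$. Since $1-\Phi$ is log-concave, the ratio is non-increasing in $k_n$. Comparison with $k_n=0$ proves (c). Part (c) also implies (b) for these $n$. ∎

### D. Behaviour of the Decoders

For a pair $(\boldsymbol x,\boldsymbol y)$ with joint type $J$, put $S=nH_J(X|Y)-\log L$. Let $G^>$ be the number of $\boldsymbol x'$ with
$$\mu(\boldsymbol x')W^n(\boldsymbol y|\boldsymbol x')>\mu(\boldsymbol x)W^n(\boldsymbol y|\boldsymbol x).$$
Define $G^\ge$ in the same way with a weak inequality. Put $s_n=(|\mathcal X||\mathcal Y|+2)\log(n+1)$.

We bound the ML decoder from above by Csiszár's *minimum-entropy decoder* [12]. It minimizes the empirical conditional entropy over $\mathcal C_A(\boldsymbol c)$ and then applies $B$.

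**Lemma 5.** Let $M\ge n^2$. For the transmitted and received sequences, each of the following events has probability $O(n^{-1/2})$.

(a) $S\ge s_n$ and the message is decoded correctly, for any given decoder.

(b) $S\le-s_n$ and the minimum-entropy decoder errs.

(c) $G^>\ge nL$ and the original decoder is correct.

(d) $G^\ge\le L/n$ and the original decoder errs.

*Proof.* We use Lemma 2. In (b) and (d) the sequence $\boldsymbol x$ has at most $L/n$ competitors. By (3), one of them collides with $\boldsymbol x$ under $A$ with probability $O(1/n)$.

In (c), condition (R2) gives $\hat{\boldsymbol x}\ne\boldsymbol x$ with probability $1-O(1/n)$. For a fixed pair $(\boldsymbol x,\boldsymbol y)$, the sequence $\hat{\boldsymbol x}$ is independent of $B$. Hence $\Pr(\hat{\boldsymbol x}\ne\boldsymbol x,B\hat{\boldsymbol x}=B\boldsymbol x)\le\alpha_B/M+\beta_B$.

For (a), fix $\boldsymbol y$ and a conditional type class $\mathcal T$ on which $S\ge s_n$. Then $|\mathcal T|\ge n^2L$, and $\nu(\boldsymbol x)W^n(\boldsymbol y|\boldsymbol x)$ is constant on $\mathcal T$. Put $n_{\boldsymbol c\boldsymbol m}=|\mathcal T\cap\mathcal C_{AB}(\boldsymbol c,\boldsymbol m)|$. The number of correctly decoded elements of $\mathcal T$ is at most
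$$\sum_{\boldsymbol c}\max_{\boldsymbol m}n_{\boldsymbol c\boldsymbol m}\le\Big(L\sum_{\boldsymbol c,\boldsymbol m}n_{\boldsymbol c\boldsymbol m}^2\Big)^{1/2}.$$
By (3), $E\sum n_{\boldsymbol c\boldsymbol m}^2\le|\mathcal T|(1+\beta+\alpha|\mathcal T|/K)$. So the expected fraction decoded correctly is at most
$$\big[(1+\beta)L/|\mathcal T|+\alpha/M\big]^{1/2}=O(1/n).\qquad∎$$

We next estimate $G^>$ and $G^\ge$. Let $J$ lie in a small fixed neighbourhood of $P\times W$, and let $P_n$ have full support. For functions on $\mathcal X\times\mathcal Y$ put
$$\langle\psi,\psi'\rangle_J=E_J\mathrm{Cov}_J(\psi,\psi'|Y),$$
and let $\|\cdot\|_J$ be the associated seminorm. Define
$$g_J=-\log J,\qquad g_n(x,y)=-\log[P_n(x)W(y|x)],\qquad \varrho=\min_{\theta\ge0}\|g_J-\theta g_n\|_J .$$

**Lemma 6.** There is $t_0>0$ such that, uniformly in $J$, $P_n$ and $0\le t\le\min\{\varrho,t_0\}$,
$$\tfrac n2t^2-O(nt^3+\log n)\le\log(G^>/L)-S\le\log(G^\ge/L)-S\le\tfrac n2\varrho^2+O(n\varrho^3+\log n).\tag{16}$$
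Furthermore, with $T=J_X$,
$$\varrho\ge c_1\|T-P_n\|-O(\|J-T\times W\|).\tag{17}$$

*Proof.* Let $\theta$ attain the minimum. Let $\psi$ be $g_J-\theta g_n$ minus its conditional mean given $Y$. Then
$$\|\psi\|_J=\varrho=O(1),\qquad \max|\psi|=O(\varrho),\qquad \langle\psi,g_n\rangle_J\le0,\qquad \langle\psi,g_J\rangle_J=\varrho^2 .$$
For every distribution $J'$ with $J'_Y=J_Y$,
$$H_{J'}(X|Y)-H_J(X|Y)=\sum(J'-J)g_J-D(J'\|J).\tag{18}$$

A sequence of joint type $J'$ is counted by $G^\ge$ exactly when $\sum(J'-J)g_n\le0$. In that case (18) is at most
$$\sum J'\psi-D(J'\|J)\le\log\sum Je^\psi=\tfrac12\varrho^2+O(\varrho^3).$$
Summing over types proves the upper bound in (16).

For the lower bound take $J'=J(1+t\psi/\varrho)$, or $J'=J$ if $t=0$. Then $\sum(J'-J)g_n\le0$, and (18) equals
$$t\varrho-\tfrac12t^2+O(t^3)\ge\tfrac12t^2-O(t^3).$$
Since $\log W$ is not additive, $J'\mapsto\sum J'g_n$ is not constant on the distributions with marginal $J_Y$. Move $J'$ a distance $c_2/n$ in the direction of steepest descent within this set, and round to the nearest joint type with that marginal. For a large enough constant $c_2$, the resulting type is counted by $G^>$. The conditional entropy changes by $O(1/n)$. This proves (16).

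For (17), put $w=-\log W$, $h_T=-\log T$ and $h_n=-\log P_n$. Then
$$g_J-\theta g_n=(1-\theta)w+(h_T-\theta h_n)+O(\|J-T\times W\|).$$
Write $\mathrm{osc}=\max-\min$. Since $w$ is not additive, equivalence of norms in finite dimension gives
$$\|sw+f\|_J\ge c_3(|s|+\mathrm{osc}f)$$
for all real $s$ and all functions $f$ of $x$. This proves (17) when $\theta<1/2$. When $\theta\ge1/2$, use also
$$\tfrac12\|T-P_n\|\le\mathrm{osc}(h_T-h_n)\le2\big[\mathrm{osc}(h_T-\theta h_n)+|1-\theta|\,\mathrm{osc}\,h_T\big].\qquad∎$$

### E. Estimates of the Error Probability

Put $\iota=\log[W^n(\boldsymbol y|\boldsymbol x)/Q^n(\boldsymbol y)]$. Given a codeword $\boldsymbol x$ of type $T$, this sum has mean $nC$ and variance $n(V+O(\|T-P\|))$. By the Berry–Esseen theorem, uniformly in $s$,
$$\Pr(\iota\le s\mid\boldsymbol x)=\Phi\Big(\frac{s-nC}{\sqrt{nV}}\Big)+O(n^{-1/2}+\|T-P\|).\tag{19}$$

Put $\epsilon_n=\sqrt{(\log n)/n}$. Given $\boldsymbol x$, with probability $1-O(1/n)$ we have $nD(J\|T\times W)=O(\log n)$. Then $\|J-T\times W\|=O(\epsilon_n)$. The identity
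$$nI_J(X;Y)=\iota-nD(J_Y\|Q)+nD(J\|T\times W)$$
gives, on the same event,
$$S=\log M-\iota+\Omega+nD(J_Y\|Q)+O(\log n).\tag{20}$$

**Lemma 7.** Let $\log M\ge nC-O(\sqrt n)$.

(a) Put $\Delta=\Omega^++c_0n\|T-P\|^2+\chi c_0n\|T-P_n\|^2$, with $\Delta=\infty$ after an encoding error. For a small enough $c_0>0$, and for all $P_n$ and $L$,
$$\mathrm{Err}\ge E\,\Phi\Big(\frac{\log M-nC+\Delta}{\sqrt{nV}}\Big)-O(n^{-1/5}).$$

(b) Suppose that $P_n\propto Pe^{n^{-1/3}(f+o(1))}$ and $\kappa_n^+/n^{2/3}\to d\sigma^2$, where $0\le d<\infty$. Put $\Lambda=\frac12\Gamma(f+dh)+\frac12\chi bd^2$. With $\mathcal G$ as in Lemma 4,
$$\mathrm{Err}=E\Big[\Phi\Big(\frac{\log M-nC+\Omega+\Lambda n^{1/3}}{\sqrt{nV}}\Big);\mathcal G\Big]+o(n^{-1/6}).$$

*Proof.* (a) Pinsker's inequality and the linear independence of the rows of $W$ give
$$nD(J_Y\|Q)\ge c_0n\|T-P\|^2-O(\log n).$$
By (11) and (20), outside an event of probability $O(1/n)$,
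$$S\ge\log M-\iota+\Omega^++c_0n\|T-P\|^2-O(\log n).$$

Suppose first that $\|T-P\|>n^{-1/5}$. Then $S\ge s_n$ unless $\iota-nC\ge c_0n^{3/5}/2$. By Chebyshev's inequality, the latter has conditional probability $O(n^{-1/5})$. So Lemma 5(a) applies.

Suppose next that $\|T-P\|\le n^{-1/5}$. Every letter occurs in the codeword, so $P_n$ has full support. Use (16) with $t=\min\{\varrho,t_0\}$ and $t_0$ small, together with (17). This gives
$$\log(G^>/L)\ge S+c_0n\|T-P_n\|^2-O(\log n).$$
Hence there is $c_4$ such that $\iota\le\log M+\Delta-c_4\log n$ implies $S\ge s_n$ when $\chi=0$, and implies $G^>\ge nL$ when $\chi=1$. Lemma 5(a),(c) and (19) complete the proof of (a).

(b) By (12), $\delta n^{1/3}\to d$. Therefore
$$\widetilde P\propto Pe^{n^{-1/3}(f+dh+o(1))}.$$
On $\mathcal G$, outside an event of probability $O(1/n)$, we have $J=\widetilde P\times W+O(\epsilon_n)$. Note that $\epsilon_n=o(n^{-1/3})$. It follows that
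$$\frac{J_Y(y)}{Q(y)}=1+n^{-1/3}\big(E[(f+dh)(X)|Y=y]-E(f+dh)(X)+o(1)\big).$$
Expanding the divergence gives
$$nD(J_Y\|Q)=\big(\tfrac12\Gamma(f+dh)+o(1)\big)n^{1/3}.$$

We also have $g_J=g_n-dn^{-1/3}h+\mathrm{const}+o(n^{-1/3})$ and $g_n\to g$, with $\|g\|_{P\times W}>0$. So the distance from $g_J$ to the line spanned by $g_n$ is $(d\sqrt b+o(1))n^{-1/3}$. It is attained at $\theta=1+o(1)>0$, so it equals $\varrho$. By (16), both $\log(G^>/L)$ and $\log(G^\ge/L)$ equal
$$S+\big(\tfrac12bd^2+o(1)\big)n^{1/3}.$$

Now use (20) and Lemma 5. Up to probability $O(n^{-1/2})$, the error probability lies between the probabilities of two events of the form
$$\mathcal G\cap\{\iota\le\log M+\Omega+(\Lambda\pm o(1))n^{1/3}\}.$$
Since $\|T-P\|=O(n^{-1/3})$ on $\mathcal G$, (19) proves (b). ∎

### F. Proofs of Theorems 2, 3 and 4

*Theorem 2.* It suffices to consider subsequences on which $P_n$ converges.

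If the limit is not $P$, then $\Delta\ge c_0n\|P_n-P\|^2/2$, and Lemma 7(a) gives $\mathrm{Err}\to1$. If the limit is $P$, use $\Delta\ge\Omega$ in Lemma 7(a) and apply Lemma 4(c). The last assertion follows from Lemma 7(b), with $f=0$ and $d=0$, and from Lemma 4(c). ∎

*Theorem 3.* In Lemma 7(b), the argument of $\Phi$ is $z+v$, where
$$v=\frac{\Omega+(\Lambda-\xi+o(1))n^{1/3}}{\sqrt{nV}}.$$
Use $\Phi(z+v)=\varepsilon+\varphi(z)v+O(v^2)$. By Lemma 4(a),
$$E[v;\mathcal G]=\frac{1/d+\Lambda-\xi+o(1)}{\sqrt V}\,n^{-1/6},\qquad E[v^2;\mathcal G]=O(n^{-1/3}).$$
This gives (9). ∎

*Theorem 4.* In each setting, the bracket in (9) is at least $1/d+\rho d^2/2-\xi+o(1)$. Equality holds for the choice of $f$ in (i). The function $1/d+\rho d^2/2$ has its minimum $\frac32\rho^{1/3}$ at $d=\rho^{-1/3}$. This proves (i).

For (ii), note that the expressions in Lemma 7 increase with $\log M$ for fixed $K$. So we may replace $\log M$ in them by $nC+\sqrt{nV}z-\xi n^{1/3}$.

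If $\Delta/n^{1/3}\to\infty$ in probability, then Lemma 7(a) and $\Delta\ge0$ give, for every fixed $u>0$,
$$\mathrm{Err}\ge\varepsilon+\frac{\varphi(z)}{\sqrt V}\,(u-\xi-o(1))\,n^{-1/6}.$$
So $\mathrm{Err}>\varepsilon$ for large $n$.

Every subsequence has a further subsequence of one of the following kinds. In cases 2–4, $P_n\propto Pe^{n^{-1/3}(f+o(1))}$ for some $f$.

1. $n^{1/3}\|P_n-P\|\to\infty$. This occurs only in the third setting, where $\chi=1$. Then $\Delta\ge c_0n\|P_n-P\|^2/2$, so $\Delta/n^{1/3}\to\infty$.
2. $\kappa_n/n^{2/3}\to\infty$. By (11), $n^{1/3}(H(T)-H(P))\to\infty$ in probability, apart from encoding errors. Concavity gives $H(T)-H(P)\le\|T-P\|\max h$. So $\Delta/n^{1/3}\to\infty$ in probability.
3. $\kappa_n^+/n^{2/3}\to0$. Lemma 4(b) gives $\Delta/n^{1/3}\to\infty$ in probability.
4. $\kappa_n/n^{2/3}\to d\sigma^2\in(0,\infty)$. The computation for Theorem 3 gives the right side of (9) as a lower bound. Its bracket is at least $\frac32\rho^{1/3}-\xi-o(1)$, which is positive for large $n$.

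In every case $\mathrm{Err}>\varepsilon$ eventually. ∎

### G. Proof of Theorem 5

In this proof put
$$U(\boldsymbol x)=-\log P^n(\boldsymbol x)-\log K-\tfrac12\log n.$$
Then $P^n=e^{-U}/(K\sqrt n)$ and $\mu\propto e^{-2U}$. The counting below follows the idea of [9, Lemma 47].

*Step 1: counting sequences.* For all $u$ and all $v\ge0$,
$$\#\{\boldsymbol x:U\le u,\ \sqrt n\|T-P\|\ge v\}=O(Ke^{u-c_5v^2}).\tag{21}$$
To see this, note that one of the two halves of such a sequence has a type at distance at least $v/\sqrt n$ from $P$. By Hoeffding's inequality, this has $P^n$-probability $O(e^{-c_5v^2})$. Given that half, the Berry–Esseen theorem shows that $U$ falls in a given unit interval with probability $O(n^{-1/2})$. Summing over the unit intervals below $u$ gives (21).

Conversely, the mean of $U$ under $P^n$ is $O(\sqrt n)$. So for $0\le u\le\log n$, an interval $(u-c_6,u]$ of large constant length has probability at least $n^{-1/2}$. Hence
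$$\#\{\boldsymbol x:U\le u\}\ge c_7Ke^u\qquad(0\le u\le\log n).\tag{22}$$

*Step 2: the encoder.* Let $0\le u\le\frac32\log n$. Apply Lemma 1 to the weight $e^{-2U}$, with $\phi=e^{-2u/3}\mathbf 1[U\le u/3]$ and $\eta=1/2$. By (22), $Z\ge c_7Ke^{-u/3}$ and $K\max\phi/Z=O(e^{-u/3})$. By (21), $\sum_{U>u}e^{-2U}=O(Ke^{-u})$. Therefore
$$\Pr(\text{encoding error or }U(\widetilde X)>u)=O(e^{-u/3}).$$

Let $\mathcal H=\{U(\widetilde X)\le\frac32\log n\}$. By (2) and (21),
$$\Pr(\mathcal H,\sqrt n\|T-P\|\ge v)\le\Pr(\mathcal H,U>v)+O(e^{v-c_5v^2}).$$
Integrating the tails gives
$$\Pr(\mathcal H^c)=O(n^{-1/2}),\qquad E[U^+;\mathcal H]=O(1),\qquad E[\|T-P\|;\mathcal H]=O(n^{-1/2}).\tag{23}$$

*Step 3: the competitors.* It suffices to analyse the decoder that maximizes $\iota-2U^+$ over $\mathcal C_A(\boldsymbol c)$ and then applies $B$. Since $W$ is positive, every output letter occurs at least $c_8n$ times, except with exponentially small probability. Fix such a $\boldsymbol y$. Draw $\boldsymbol x'$ from the product distribution
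$$P^n(\boldsymbol x')e^{\iota}=e^{\iota-U}/(K\sqrt n),$$
where $\iota$ and $U$ are evaluated at $(\boldsymbol x',\boldsymbol y)$.

We claim that $(U,\iota)$ falls in any unit square with probability $O(1/n)$. Choose letters $x_1,x_2$ with $P(x_1)\ne P(x_2)$. Their rows of $W$ differ, so there are letters $y_1,y_2$ at which $W(\cdot|x_1)/W(\cdot|x_2)$ takes different values.

Reveal all of $\boldsymbol x'$ except the choice between $x_1$ and $x_2$ at the positions where $x'_j\in\{x_1,x_2\}$ and $y_j\in\{y_1,y_2\}$. Except with exponentially small probability, two independent binomial counts remain, each with at least $c_9n$ trials. The pair $(U,\iota)$ is an affine image of these counts under a fixed invertible matrix. A unit square thus corresponds to $O(1)$ pairs of counts, each of probability $O(1/n)$. This proves the claim.

Summing over unit squares gives, for every real $t$,
$$\#\{\boldsymbol x':\iota-2U^+\ge t\}=K\sqrt n\,E[e^{U-\iota};\ \iota-2U^+\ge t]=O\Big(\frac{Ke^{-t}}{\sqrt n}\sum_{j\in\mathbb Z}e^{j-2j^+}\Big)=O\Big(\frac{Ke^{-t}}{\sqrt n}\Big).\tag{24}$$

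*Step 4: the error probability.* Put $s(\boldsymbol x)=\log M-\frac12\log n+4U^+(\boldsymbol x)$. By (19) and (23),
$$\Pr(\mathcal H,\ \iota<s(\widetilde X))\le\Phi\Big(\frac{\log M-nC-\frac12\log n}{\sqrt{nV}}\Big)+O(n^{-1/2}).$$

For a fixed pair $(\boldsymbol x,\boldsymbol y)$, (3) and (24) bound the probability that a competitor lies in $\mathcal C_A(A\boldsymbol x)$ by
$$O\big(e^{s(\boldsymbol x)-\iota}\,e^{-2U^+(\boldsymbol x)}\big)+\beta_A .$$
Given any $\boldsymbol x$, the variance of $\iota$ is at least a constant times $n$. The Berry–Esseen theorem then gives $E[e^{s-\iota};\iota\ge s\mid\boldsymbol x]=O(n^{-1/2})$.

By (2) and (21), the probability of an error on $\mathcal H\cap\{\iota\ge s\}$ is at most
$$\frac1K\sum_{\boldsymbol x:\,U\le\frac32\log n}\big[O(n^{-1/2})e^{-2U^+}+\beta_A\big]+O(n^{-1/2})=O(n^{-1/2}+\beta_An^{3/2})=O(n^{-1/2}).$$
Adding $\Pr(\mathcal H^c)$ completes the proof. ∎

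## Appendix: Proof of Lemma 3

Random binning and uniformly random matrices have $\alpha=1$ and $\beta=0$. For random binning, the probability in (R2) is at most $(1-1/L)^{nL}\le e^{-n}$. For uniformly random matrices, $A\boldsymbol u$ and $A\boldsymbol v$ are independent and uniform whenever $\boldsymbol u$ and $\boldsymbol v$ are linearly independent. So (R2) follows from Chebyshev's inequality.

For the sparse ensemble we use the random-walk computation of [2], [13] and keep track of the rates of convergence. Here $L=q^l$ if $q>2$, and $L=2^{l-1}$ if $q=2$.

*Condition (R1).* If $\boldsymbol u$ has weight $w$, then $A\boldsymbol u$ is distributed as a sum of $w\tau$ steps. By Fourier inversion, a sum of $m$ steps is zero with probability
$$\pi_m=q^{-l}\sum_{k=0}^l\binom lk(q-1)^k\Big(1-\frac{qk}{(q-1)l}\Big)^m .$$
For even $m$ all terms are non-negative. Hence $\pi_m$ is non-increasing along even $m$, is the largest point probability of the sum, and is at least $1/L$.

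For $q>2$, the last factor has a base of absolute value at most $e^{-k/(2l)}$. For $q=2$, pair the terms $k$ and $l-k$. In both cases
$$L\pi_m\le(1+qe^{-m/(2l)})^l.\tag{25}$$

A return to zero after $2k$ steps uses at most $k$ rows. So $\pi_{2k}\le\binom lk(k/l)^{2k}\le(ek/l)^k$ for $k\le l$. Take $k=3w$ and $\tau\ge6$. For a small constant $\omega>0$,
$$\sum_{1\le w<\omega n}\binom nw(q-1)^w\pi_{w\tau}\le\sum_{1\le w<\omega n}\Big(\frac{27e^4q}{\lambda^3}\cdot\frac{w^2}{n^2}\Big)^w=O(n^{-2}).$$
Call the left side $\beta_A$. Choose $\omega$ so small that at most $L$ vectors have weight below $2\omega n$.

Put $\tau_0=6q/\omega$. By (25), a linear combination of at least $\omega n/q$ columns with nonzero coefficients has all point probabilities at most $\alpha_A/L$, where $\alpha_A=1+O(n^{-2})$. This proves (R1).

*Condition (R2).* Remove from $\mathcal T-\boldsymbol x$ the vectors of weight below $2\omega n$, and call the remaining set $\mathcal T'$. Put $\zeta=|\mathcal T'|/L\ge n-1$. Let $F$ be the number of $\boldsymbol u\in\mathcal T'$ with $A\boldsymbol u=\boldsymbol 0$. Then $EF\ge\zeta$. To bound $EF^2$, we distinguish two kinds of pairs $\boldsymbol u,\boldsymbol v\in\mathcal T'$.

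First, suppose that every nontrivial combination of $\boldsymbol u$ and $\boldsymbol v$ has weight at least $\omega n$. Then at least $\omega n$ of the points $(u_i,v_i)$ lie outside any given line through the origin of $\mathrm{GF}(q)^2$. There are $q+1$ such lines. So two distinct lines each contain at least $\omega n/q$ of the nonzero points.

An invertible linear change of $(\boldsymbol u,\boldsymbol v)$ makes these two lines the axes and leaves the event $A\boldsymbol u=A\boldsymbol v=\boldsymbol 0$ unchanged. Conditioning on all other columns shows that this event has probability at most $\alpha_A^2/L^2$.

Otherwise, $\boldsymbol v=s\boldsymbol u+\boldsymbol e$ for a scalar $s$ and a vector $\boldsymbol e$ of weight below $\omega n$. At least $\omega n$ nonzero coordinates of $\boldsymbol u$ lie outside the support of $\boldsymbol e$. Hence
$$\Pr(A\boldsymbol u=A\boldsymbol v=\boldsymbol 0)\le\Pr(A\boldsymbol e=\boldsymbol 0)\,\alpha_A/L.$$
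For fixed $\boldsymbol u$, the sum over $(s,\boldsymbol e)$ is at most $q(1+\beta_A)\alpha_A/L$.

Therefore $EF^2\le\alpha_A^2\zeta^2+O(\zeta)$, and
$$\Pr(F=0)\le1-(EF)^2/EF^2=O(1/n).\qquad∎$$

## References

[1] J. Muramatsu, "Channel coding and lossy source coding using a constrained random number generator," arXiv:1302.0951, 2013.

[2] J. Muramatsu and S. Miyake, "Hash property and coding theorems for sparse matrices and maximum-likelihood coding," *IEEE Trans. Inf. Theory*, vol. 56, no. 5, 2010.

[3] J. Muramatsu and S. Miyake, "Construction of a channel code from an arbitrary source code with decoder side information," arXiv:1601.05879, 2016.

[4] M. H. Yassaee, M. R. Aref, and A. Gohari, "Achievability proof via output statistics of random binning," arXiv:1203.0730, 2012.

[5] M. H. Yassaee, M. R. Aref, and A. Gohari, "Non-asymptotic output statistics of random binning and its applications," arXiv:1303.0695, 2013.

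[6] N. Merhav, "Statistical physics of random binning," arXiv:1411.3857, 2014.

[7] N. Merhav and G. Böcherer, "Codebook mismatch can be fully compensated by mismatched decoding," arXiv:2206.10123, 2022.

[8] Y. Liu and M. Effros, "Finite-blocklength and error-exponent analyses for LDPC codes in point-to-point and multiple access communication," arXiv:2005.06428, 2020.

[9] Y. Polyanskiy, H. V. Poor, and S. Verdú, "Channel coding rate in the finite blocklength regime," *IEEE Trans. Inf. Theory*, vol. 56, no. 5, 2010.

[10] M. Tomamichel and V. Y. F. Tan, "A tight upper bound for the third-order asymptotics for most discrete memoryless channels," *IEEE Trans. Inf. Theory*, vol. 59, no. 11, 2013; arXiv:1212.3689.

[11] I. Csiszár and J. Körner, *Information Theory: Coding Theorems for Discrete Memoryless Systems*, 2nd ed., Cambridge University Press, 2011.

[12] I. Csiszár, "Linear codes for sources and source networks: Error exponents, universal coding," *IEEE Trans. Inf. Theory*, vol. 28, no. 4, 1982.

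[13] D. J. C. MacKay, "Good error-correcting codes based on very sparse matrices," *IEEE Trans. Inf. Theory*, vol. 45, no. 2, 1999.
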